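\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Bounded ballots can almost close the pit of losses\\
in a large society, unless gains are Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ViSE (Voting in Stochastic Environment) model, majority voting may
yield less than blanket rejection when the mean gain is negative, and less
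than blanket acceptance when it is positive. We ask whether a procedure
that does not know the mean can close both pits of losses. The gains of
$n$ agents are i.i.d., integrable, and nondegenerate, with a distribution
known up to a shift. Strategies are prescribed, and $n$ is large.
If the distribution is not Gaussian, a fixed finite scale of grades makes
the largest expected total loss, over all means, exponentially small
in~$n$. Majority voting does the same if groups of a suitable fixed size
split their votes. If the distribution is Gaussian, every procedure that
asks $O(n)$ yes/no questions, each about a bounded number of agents, loses
at least a constant times $\sqrt n$ in some environment. For a given
regular ballot, an explicit index separates losses of order $\sqrt n$
under all rules from exponentially small losses under some rule.
For individualists with atomless gains, we characterize the distributions
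that admit a rule without a pit at every society size; all have infinite
variance. When such gains are symmetric, majority with a fair coin at ties
has the shallowest pit among all fixed voting rules.
\end{abstract}

\noindent\textbf{Keywords:} Pit of losses, ViSE model, Majority voting,
Graded ballots, Minimax rules, Gaussian distribution

\smallskip
\noindent\textbf{JEL Classification:} D71; D81\qquad
\textbf{MSC Classification:} 91B12; 91B14; 62E10

\section{Introduction}\label{s:intro}

A constitution is adopted before anyone knows whether the proposals
submitted under it will be mostly good or mostly bad. One may ask that,
in either case, holding a vote should not do worse than the appropriate
blanket decision. \citet{CA} showed that majority voting fails this test
twice, with mirror-image losses in unfavorable environments (``hell'') and
favorable ones (``heaven''). For individualists with Gaussian gains, they
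proved that every fixed quota fails it at least once.

This leaves open where the fault lies. It might lie in the quota, in the
yes/no ballot, in the voters' self-interest, or in the Gaussian
distribution. We show that the Gaussian distribution has a special place.
Under it, no bounded enrichment of ballots or of cooperation reduces the
order of the loss below that of majority. Under every other nondegenerate
integrable distribution, a bounded enrichment makes the loss exponentially
small.

\subsection{The ViSE model with an unknown mean}\label{ss:model}

There are $n$ agents. A proposal offers agent $i$ the capital gain
\[
X_i=\xi_i+\mu,
\]
where $\xi_1,\ldots,\xi_n$ are independent copies of a random variable
$\xi$. Throughout, $\xi$ is integrable and nondegenerate, and $\E\xi=0$.
The number $\mu\in\R$ is the \emph{environment}. The gains are received
only if the proposal is accepted.

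Strategies and a decision rule together determine a \emph{procedure}: a
Borel function $I:\R^n\to[0,1]$ giving the probability of acceptance.
All our procedures are \emph{fixed}. They may be designed for $n$ and for
the distribution of $\xi$, but they do not depend on~$\mu$.

An \emph{individualist} supports a proposal when their own gain is
positive and opposes it when that gain is negative.
\emph{Symmetrized majority} follows the larger side and tosses a fair coin
at a tie. As is usual in this model, strategies are prescribed and need not
form an equilibrium. Remark~\ref{r:SP} explains what the results say about
strategy-proof mechanisms.

\subsection{The depth of the pit}\label{ss:depth}

Let $S=X_1+\cdots+X_n$. The better of the two blanket decisions gives
expected total gain $n\max\{\mu,0\}$. Following \citet{CA}, we measure the
total \emph{performance} of a procedure against this baseline:
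\[
R_I(\mu)=\E_\mu[SI]-n\max\{\mu,0\}.
\]
The procedure has a \emph{pit of losses} if $R_I$ is negative somewhere,
on either side of zero. Its \emph{depth} is
\[
D(I)=\sup_{\mu\in\R}\max\{-R_I(\mu),0\}.
\]

If $\xi$ has finite variance $\sigma^2$, then
$R_I(\mu)\le\frac12\E_\mu|S-n\mu|\le\frac12\sigma\sqrt n$ for every $I$ and
$\mu$. A pit of order $\sqrt n$ is therefore comparable to the largest
advantage over the baseline that any procedure can offer.

\subsection{Contributions}\label{ss:contrib}

The results answer three questions.

\begin{enumerate}
\item \emph{For which distributions is a deep pit unavoidable?}
Consider large societies and procedures that use $O(n)$ yes/no questions,
each about a bounded number of agents. A depth of at least a constant times
$\sqrt n$ is unavoidable exactly when $\xi$ is Gaussian
(Theorem~\ref{t:main}). In all other cases, the depth can be made
exponentially small, either by a finite scale of grades or by vote
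splitting in groups of a fixed size. No density, symmetry, or second moment
is assumed.

\item \emph{What can the best rule do with a given ballot?}
To each regular ballot we attach an index $\Lambda$. If $0<\Lambda<1$, the
least depth over all rules has order $\sqrt n$. If $\Lambda=1$, it is
$o(\sqrt n)$, and if $\Lambda>1$, it is exponentially small
(Theorem~\ref{t:index}). For individualists with a symmetric density $f$
that is continuous and positive near zero, $\Lambda=2f(0)\E|\xi|$.

\item \emph{Can individualists improve on majority, or have no pit at all?}
Let $\xi$ be atomless. If it is symmetric, symmetrized majority minimizes
the depth for every $n$ (Proposition~\ref{p:minimax}). With or without
symmetry, we give a necessary and sufficient condition for rules without a
pit to exist at all society sizes. It forces infinite variance
(Theorem~\ref{t:nopit}).
\end{enumerate}

\subsection{Relation to earlier work}\label{ss:related}

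\paragraph{The pit and its remedies}
The Gaussian pit was analyzed by \citet{Opt}. Their optimal threshold,
extended to general distributions by \citet{Mal}, removes the pit but
depends on $\mu$. \citet{MC} adjust the claims of a group, and \citet{CI}
study societies with one or two utilitarian groups. The result of
\citet{CA} on fixed quotas establishes that a pit exists, without bounding
its depth. Our lower bounds are quantitative and allow randomized,
nonanonymous, and nonmonotone rules.

\paragraph{The shape of the distribution}
In simulations, \citet{Alt} found no pit for symmetrized Pareto gains and a
negligible one for Student's $t_3$ gains, and associated this with heavy
tails. \citet{Mal} found no discernible pit for Laplace gains either. He
also observed that the optimal threshold sometimes falls as the environment
worsens, and proposed a deeper study of this effect.
Section~\ref{s:ind} relates these observations to $\Lambda$.

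\paragraph{Welfare and minimax rules}
\citet{ST} and \citet{AK} study optimal incentive-compatible voting under a
known distribution. Our objective is closer to minimax regret in treatment
choice \citep{Stoye,HP}. There, the sample informs a decision about a
separate population. Here, the voters themselves receive the gains, so a
rule can beat the baseline. The comparison of two mirrored environments in
Proposition~\ref{p:minimax} is a familiar device; see \citet{Stoye} and, for
majority in a different voting model, \citet{HXK}.

\paragraph{Methods}
The construction uses the characterization of the normal distribution by
\citet{Stein}. Related characterizations by variance bounds are due to
\citet{CP}. The Gaussian lower bound adapts the rectangle property of
communication protocols \citep{KN}. The lower bound for a given ballot
combines the level-one inequality \citep{OD} with a differential inequality
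in the manner of Herbst \citep{Ledoux}. We prove the versions we need.

\subsection{Basic notation}\label{ss:notation}

We write $\PP_\mu$ and $\E_\mu$ for probability and expectation in
environment $\mu$, and $\phi$ and $\Phi$ for the standard normal density and
distribution function. The positive constants $c$ and $C$ may change from
line to line and never depend on $n$ or $\mu$.

The identity $\E_\mu[SI]-n\mu=\E_\mu[(-S)(1-I)]$ shows that performance is
unchanged by the substitution
\[
(\xi,\ \mu,\ I(x))\longmapsto(-\xi,\ -\mu,\ 1-I(-x)).
\]
We call it \emph{reflection}. It is a form of the shift identity of
\citet{CA}, and it lets us prove most estimates for $\mu\le0$ only.

Section~\ref{s:example} gives an example, and Section~\ref{s:main} states
the main theorem. Its two directions are proved in
Sections~\ref{s:positive} and~\ref{s:gauss}. Section~\ref{s:index} treats a
given ballot, and Section~\ref{s:ind} treats individualists. Two limit
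calculations are placed in the appendices.

\section{A motivating example: four votes for a strong opinion}
\label{s:example}

Let $\xi$ be uniform on $[-1,1]$. An agent with $|X_i|\le0.8$ casts one
vote, and an agent with $|X_i|>0.8$ casts $w$ votes, in the direction of
their own gain. Write $Y_i\in\{\pm1,\pm w\}$ for the signed vote. The side
with more votes wins. Put
\[
a=\frac{d}{d\mu}\E_\mu Y\Big|_{\mu=0}=w,\qquad
\gamma=\Cov_0(X,Y)=0.32+0.18w,\qquad
v=\Var_0Y=0.8+0.2w^2 .
\]
For $t\ge0$, the bivariate central limit theorem gives
\begin{equation}\label{e:clt}
\frac1{\sqrt n}R_I\Bigl(-\frac{t\sqrt v}{a\sqrt n}\Bigr)
\longrightarrow
\frac{\sqrt v}{a}\Bigl[\frac{a\gamma}{v}\,\phi(t)-t\Phi(-t)\Bigr].
\end{equation}
The ratio $t\Phi(-t)/\phi(t)$ is less than $1$ and tends to $1$ as
$t\to\infty$. The limit in \eqref{e:clt} is thus negative somewhere exactly
when $a\gamma/v<1$.

\begin{center}\small
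\begin{tabular}{@{}lrrl@{}}
\toprule
Procedure & $w$ & $a\gamma/v$ & Depth for large $n$\\
\midrule
Majority & $1$ & $0.50$ & at least $c\sqrt n$\\
Votes proportional to average stakes & $2.25$ & $0.90$ & at least $c\sqrt n$\\
Four votes for a strong opinion & $4$ & $1.04$ & at most $e^{-cn}$\\
\bottomrule
\end{tabular}
\end{center}

The last entry follows from Lemmas~\ref{l:near} and~\ref{l:far} below.
At $\mu=0$, the average stakes of the two kinds of voter are $0.4$ and
$0.9$, so $w=2.25$ is optimal there. It nevertheless leaves a deep pit. The
reason for a larger weight is that a ballot carries information about the
environment as well as about its author's gain. In this example, a small
change of $\mu$ affects only the frequencies of strong opinions.

\section{The Gaussian exception}\label{s:main}

Let $b$ and $d$ be positive integers. A \emph{$(b,d)$-procedure} asks at
most $bn$ yes/no questions and then decides. The answer to each question is
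a Borel function of the gains of at most $d$ agents. The next question, the
agents it concerns, and the final decision may depend on all earlier answers
and on a random seed independent of the proposal.

This class contains every fixed rule applied to finite ballots. It also
contains debates with a bounded number of bits per agent, voting by groups
of bounded size, and voting by altruists whose circles of concern are fixed,
bounded, and possibly overlapping.

A randomized strategy is \emph{monotone} if, for each outcome of its
randomization, the grades or votes it produces are nondecreasing in the
gains.

\begin{theorem}[The Gaussian exception]\label{t:main}
Let $\xi$ be integrable and nondegenerate, with mean zero. The following
statements are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\xi$ is not Gaussian.
\item[\textup{(ii)}] For some $K$, there is a monotone randomized strategy
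that converts an agent's own gain into a grade in $\{0,\ldots,K\}$, such that
comparing the sum of grades with $Kn/2$, with a fair coin at equality, has
depth at most $e^{-cn}$ for all large $n$.
\item[\textup{(iii)}] For some $g$, there is a monotone randomized strategy
that converts the gains of a group of $g$ agents into their $g$ yes/no votes,
such that symmetrized majority in a society of these groups has depth at
most $e^{-cn}$ for all large $n$ divisible by $g$.
\item[\textup{(iv)}] For some $b$ and $d$, there are $(b,d)$-procedures of
depth $o(\sqrt n)$ along an infinite sequence of society sizes.
\end{enumerate}
The strategies in \textup{(ii)} and \textup{(iii)} do not depend on $n$.
\end{theorem}

Statement (ii) gives (iv) with $b=\lceil\log_2(K+1)\rceil$ and $d=1$.
Statement (iii) gives it with $b=1$ and $d=g$. We derive (ii) and (iii) from
(i) in Section~\ref{s:positive}. Theorem~\ref{t:gauss} gives
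(iv)$\Rightarrow$(i).

\section{Almost closing the pit for non-Gaussian gains}\label{s:positive}

\subsection{Score procedures}

Divide society into $m=n/g$ \emph{units} of a fixed size $g\ge1$. Each unit
applies the same strategy to its members' gains, with independent
randomization, and produces a \emph{score} $Y$ with $|Y|\le B$. Let $\bar X$
be the average gain in a unit, and let $T$ be the sum of the $m$ scores. The
\emph{score procedure} is $I=\frac12(1+\sgn T)$.

Formula \eqref{e:clt} concerns only environments within $O(n^{-1/2})$ of
zero. The next lemma covers an interval that does not shrink.

\begin{lemma}\label{l:near}
Suppose that $\E_\mu Y=a\mu+o(\mu)$ with $a>0$, and that
$\Cov_\mu(\bar X,Y)$ and $\Var_\mu Y$ are continuous at $\mu=0$, with values
$\gamma$ and $v$ there. If $a\gamma>v>0$, then there is $\delta>0$ such that,
for all large $n$, the score procedure has $R_I(\mu)>0$ on
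$[-\delta,\delta]$.
\end{lemma}

The proof is in Appendix~\ref{a:near}. Farther from zero, a simple estimate
suffices.

\begin{lemma}\label{l:far}
Let $\delta,M>0$. Suppose that $\sup_{\mu\le-\delta}\E_\mu Y<0$ and that
$Y<0$ whenever all gains in the unit are at most $-M$. Every procedure that
accepts only when $T\ge0$ has $R_I(\mu)\ge-Ce^{-cn}$ for all
$\mu\le-\delta$.
\end{lemma}

\begin{proof}
Let $T_{(i)}$ be the total score of the units not containing agent $i$. It
is independent of $\xi_i$. Hoeffding's inequality gives
$\PP_\mu(T_{(i)}\ge-B)\le Ce^{-cn}$, uniformly in $\mu\le-\delta$. If
$T\ge0$, then $T_{(i)}\ge-B$ for every $i$, and $\xi_i>|\mu|-M$ for some $i$.
Hence
\[
-R_I(\mu)\le\E_\mu\bigl[|S|\one_{T\ge0}\bigr]
\le\bigl[n\E|\xi|+n^2|\mu|\,\PP(\xi>|\mu|-M)\bigr]Ce^{-cn}.
\]
By Markov's inequality, $|\mu|\,\PP(\xi>|\mu|-M)\le M+\E|\xi|$.
\end{proof}

\subsection{Finding a suitable score}

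For a differentiable function $\psi$, put
\[
\Gamma(\psi)=\E\psi'(\xi)\cdot\E[\xi\psi(\xi)]-\Var\psi(\xi).
\]
This is $a\gamma-v$ for the score $Y=\psi(X)$. When the variance is finite,
an exact report of the gain, $\psi(x)=x$, has $\Gamma=0$. We need a bounded
score with $\Gamma>0$, so that some margin remains after rounding.

\begin{lemma}\label{l:psi}
If $\xi$ is not Gaussian, there is a nondecreasing $C^1$ function $\psi$
whose derivative has compact support, such that $|\psi|\le1$,
$\E\psi(\xi)=0$, and $\Gamma(\psi)>0$.
\end{lemma}

\begin{proof}
The functional $\Gamma$ is homogeneous of degree two and is unchanged by
adding a constant to $\psi$. We may therefore ignore the conditions
$|\psi|\le1$ and $\E\psi(\xi)=0$.

Fix an odd $C^1$ function $\chi$ with $0\le\chi'\le1$ that is the identity on
$[0,1]$ and is constant on $[2,\infty)$. Put $\chi_L(x)=L\chi(x/L)$. Then
$|\chi_L(x)|\le\min\{|x|,2L\}$.

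Suppose first that $\sigma^2=\E\xi^2<\infty$. If the identity
$\E[\xi\theta(\xi)]=\sigma^2\E\theta'(\xi)$ held for all the functions
$\theta(x)=\sin tx$ and $\theta(x)=\cos tx$, the characteristic function of
$\xi$ would solve $\varphi'(t)=-\sigma^2t\varphi(t)$, and $\xi$ would be
Gaussian. Choose one of these functions for which it fails. Since
\[
\Gamma(x+\varepsilon\theta)
=\varepsilon\bigl(\sigma^2\E\theta'(\xi)-\E[\xi\theta(\xi)]\bigr)
+O(\varepsilon^2),
\]
a small $\varepsilon$ of the appropriate sign gives an increasing function
$\psi_0=x+\varepsilon\theta$ with $\Gamma(\psi_0)>0$. By dominated
convergence, $\Gamma(\chi_L\circ\psi_0)\to\Gamma(\psi_0)$ as $L\to\infty$.
Take $\psi=\chi_L\circ\psi_0$ with $L$ large.

Now suppose that $\E\xi^2=\infty$, and put $r(L)=\PP(|\xi|>L)$. There are
arbitrarily large $L$ with $r(3L)>r(L)/10$. Otherwise
$\sum_k9^kr(3^k)$ would converge, and the variance would be finite. The
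product $\chi_L(x)(x-\chi_L(x))$ is nonnegative, and it is at least $L^2$
when $|x|>3L$. Also, $\E\chi_L'(\xi)\ge1-r(L)$. For these $L$,
\[
\Gamma(\chi_L)
\ge\E\bigl[\chi_L(\xi)(\xi-\chi_L(\xi))\bigr]-r(L)\E[\xi\chi_L(\xi)]
\ge r(L)\Bigl(\frac{L^2}{10}-2L\E|\xi|\Bigr),
\]
which is positive when $L$ is large.
\end{proof}

\subsection{Turning the score into grades or votes}

\begin{proof}[Proof that \textup{(i)} implies \textup{(ii)} and
\textup{(iii)} in Theorem~\ref{t:main}]
Take $\psi$ from Lemma~\ref{l:psi}. A unit of size $g$ computes the average
$\bar\psi$ of its members' values $\psi(X_i)$. It draws $U$ uniformly from
$[0,1)$ and forms
\[
J=\Bigl\lfloor\frac K2(1+\bar\psi)+U\Bigr\rfloor\in\{0,\ldots,K\},
\qquad Y=\frac{2J}K-1.
\]
Given the gains, $Y$ has mean $\bar\psi$ and differs from it by at most
$2/K$. Its conditional variance is a continuous function of $\bar\psi$
bounded by $K^{-2}$. The continuity assumptions of Lemma~\ref{l:near} follow
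by dominated convergence, and
\[
a=\E\psi'(\xi),\qquad \gamma=\frac{\E[\xi\psi(\xi)]}g,\qquad
\frac{\Var\psi(\xi)}g\le v\le\frac{\Var\psi(\xi)}g+\frac1{K^2}.
\]
Since $\Gamma(\psi)>0$, we have $a>0$, and $\psi(\xi)$ is not constant. Thus
$v>0$ and $\psi(-\infty)<0<\psi(+\infty)$.

Take either $g=1$ or $g=K$. In both cases, a large $K$ satisfies
\[
g/K^2<\Gamma(\psi),\qquad 2/K<\min\{|\psi(-\infty)|,\psi(+\infty)\}.
\]
The first inequality gives $a\gamma>v$. By Lemma~\ref{l:near}, performance is
positive on some $[-\delta,\delta]$ for all large $n$. The function
$\E_\mu Y$ is nondecreasing, vanishes at zero, and has positive derivative
there. With the second inequality, this allows us to apply
Lemma~\ref{l:far} and its reflection. The depth is therefore at most
$e^{-cn}$ for large $n$.

For (ii), let $g=1$ and use $J$ as the grade. For (iii), let $g=K$ and let
the first $J$ members of each group vote yes. Then $T$ has the sign of the
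number of yes votes minus $n/2$, so the score procedure is symmetrized
majority.
\end{proof}

\section{A deep pit for Gaussian gains}\label{s:gauss}

In this section, $\xi$ is Gaussian with standard deviation $\sigma$, and
$Z=S/(\sigma\sqrt n)$.

\subsection{Every error produces a pit}

In the neutral environment, the normalized costs of wrong acceptances and
wrong rejections are
\[
\varepsilon_-=\E_0\bigl[|Z|\,I\,\one_{Z<0}\bigr],\qquad
\varepsilon_+=\E_0\bigl[Z\,(1-I)\,\one_{Z>0}\bigr].
\]

\begin{proposition}\label{p:rigid}
Let gains be Gaussian, and let $I$ be any procedure. If
$\varepsilon=\max\{\varepsilon_-,\varepsilon_+\}>0$, then
\[
D(I)\ge\tfrac12\,\sigma\sqrt n\;\varepsilon\,e^{-1/(2\varepsilon)}.
\]
Consequently, $I$ has no pit if and only if it is the utilitarian procedure
$\one_{S>0}$ almost everywhere.
\end{proposition}

\begin{proof}
By reflection, assume $\varepsilon=\varepsilon_-$. For $t>0$ and
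$\mu=-t\sigma/\sqrt n$, the likelihood ratio of $\PP_\mu$ to $\PP_0$ is
$e^{-tZ-t^2/2}$. Since $\int_0^\infty ze^{-tz}\phi(z)\,dz\le\phi(0)/t^2$,
\[
\frac{R_I(\mu)}{\sigma\sqrt n}
=e^{-t^2/2}\,\E_0\bigl[ZIe^{-tZ}\bigr]
\le e^{-t^2/2}\Bigl(\frac{\phi(0)}{t^2}-\varepsilon\Bigr).
\]
Take $t=\varepsilon^{-1/2}$ and use $\phi(0)<\frac12$. Finally,
$\varepsilon=0$ means that $I=\one_{S>0}$ almost everywhere, and this
procedure has no pit by Jensen's inequality.
\end{proof}

\subsection{Bounded procedures must err}

\begin{theorem}\label{t:gauss}
Let gains be Gaussian, and put $h=1+bd(d-1)$. There is an absolute constant
$C$ such that, for all $n\ge n_0(b,d)$, every $(b,d)$-procedure satisfies
\[
D(I)\ge\sigma\sqrt n\,\exp\bigl(-Ch\,4^{(b+1)h}\bigr).
\]
\end{theorem}

\begin{proof}
Take $\sigma=1$, work under $\PP_0$, and define $\eta\in(0,1)$ by
$\eta^2=4^{-(b+1)h}/(2h)$. We show that, for $n\ge n_0(b,d)$,
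\begin{equation}\label{e:errors}
\varepsilon_-+\varepsilon_+\ge\eta^2/400 .
\end{equation}
Proposition~\ref{p:rigid} then proves the theorem, because
$\frac12\varepsilon e^{-1/(2\varepsilon)}\ge e^{-3/\varepsilon}$. The left
side of \eqref{e:errors} is affine in $I$, so we may fix the seed.

\emph{Step 1: many gains remain independent.}
There are at most $2^{bn}$ complete sequences of answers. For such a sequence
$\tau$, join two agents if some question along $\tau$ concerns both. This
graph has average degree at most $bd(d-1)$. By Tur\'an's theorem, it has an
independent set $A_\tau$ of size at least $n/h$. Fix one for each $\tau$.

Let $\mathcal F$ be the information consisting of $\tau$ and the gains of all
agents outside $A_\tau$. It determines the decision. Each question along
$\tau$ concerns at most one agent of $A_\tau$. Once the outside gains are
fixed, the event that $\tau$ occurs is therefore a product set
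$\prod_{i\in A_\tau}B_i$. Let $\beta_i$ be the standard Gaussian measure of
$B_i$, and put $\beta=\prod_i\beta_i$. Given $\mathcal F$, the gains in
$A_\tau$ are independent, with densities bounded by $\phi(0)/\beta_i$.

\emph{Step 2: the total gain remains uncertain.}
Integrating over the outside gains and summing over $\tau$ gives
\[
\PP_0\bigl(\beta<2^{-(b+1)n}\bigr)\le2^{bn}2^{-(b+1)n}=2^{-n}.
\]
A variable with density bounded by $\kappa$ has variance at least
$1/(12\kappa^2)$. Outside the exceptional event, the inequality of arithmetic
and geometric means yields
\[
\Var(Z\mid\mathcal F)\ge\frac1{2n}\sum_{i\in A_\tau}\beta_i^2
\ge\frac{|A_\tau|}{2n}\,\beta^{2/|A_\tau|}\ge\eta^2 .
\]
There, by the Berry--Esseen theorem, the conditional distribution function of
$Z$ is uniformly within
\[
\rho=C\eta^{-3}n^{-3/2}\sum_{i=1}^n\E_0\bigl[|X_i|^3\mid\mathcal F\bigr]
\]
of the normal distribution function with the same mean and variance. Note
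that $\E_0\rho\le C\eta^{-3}n^{-1/2}$.

\emph{Step 3: the uncertainty straddles zero.}
Let $\pi_-,\pi_0,\pi_+$ be the conditional probabilities that $Z$ lies in
$[-3\eta,-\eta]$, $[-\eta,\eta]$, $[\eta,3\eta]$, respectively. A normal
density $f$ with variance at least $\eta^2$ satisfies
\[
f(z)\le e^2\sqrt{f(z-2\eta)f(z+2\eta)}.
\]
Integrate over $[-\eta,\eta]$ and apply the Cauchy--Schwarz inequality.
Outside the exceptional event, Step~2 then gives
$\pi_0\le e^2\sqrt{\pi_-\pi_+}+C(\rho+\sqrt\rho)$. Since
$\pi_-\pi_+\le\min\{\pi_-,\pi_+\}(\pi_-+\pi_+)$, taking expectations gives
\[
\E_0\pi_0\le
e^2\sqrt{\E_0\min\{\pi_-,\pi_+\}\cdot\E_0(\pi_-+\pi_+)}+o(1),
\]
where the error depends only on $n$, $b$, and $d$. Unconditionally, $Z$ is
standard normal. Thus $\E_0\pi_0\ge0.48\eta$ and
$\E_0(\pi_-+\pi_+)\le1.6\eta$. As $0.48^2/(1.6e^4)>1/400$, we obtain
$\E_0\min\{\pi_-,\pi_+\}\ge\eta/400$ for large $n$.

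Given $\mathcal F$, acceptance incurs an error cost of at least $\eta\pi_-$,
and rejection incurs at least $\eta\pi_+$. This proves \eqref{e:errors}.
\end{proof}

The proof of Theorem~\ref{t:main} is complete.

\section{The best rule for a given ballot}\label{s:index}

We now fix the way agents express themselves and optimize only the rule.

\subsection{The index of a ballot}

A \emph{ballot} converts a gain $x$ into a possibly random grade
$J\in\{0,\ldots,K\}$. All agents use it independently. Put
$p_j(\mu)=\PP_\mu(J=j)$. The ballot is \emph{regular} if:
\begin{itemize}
\item each function $q_j(x)=\PP(J\ge j\mid X=x)$ is nondecreasing;
\item $J=0$ for all sufficiently negative $x$, and $J=K$ for all sufficiently
positive $x$;
\item each $p_j$ is positive and continuously differentiable near $\mu=0$.
\end{itemize}
A \emph{rule} is any function $V:\{0,\ldots,K\}^n\to[0,1]$. Let $D_n^*$ be
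the infimum of the depth over all rules.

For $\mu$ near zero, define two functions of the grade:
\[
u_\mu(j)=\E_\mu[\xi\mid J=j],\qquad \ell_\mu(j)=p_j'(\mu)/p_j(\mu).
\]
The first describes what a grade reveals about the agent, and the second
describes what it reveals about the environment. Both have mean zero under
$\PP_\mu$, and both are continuous in $\mu$. For $u_\mu$, this follows from
the integrability of $\xi$ and the identity
$\E|q_j(\xi+\mu)-q_j(\xi+\mu')|=|\PP_\mu(J\ge j)-\PP_{\mu'}(J\ge j)|$.

Write $\ip f{f'}_\mu=\sum_jp_j(\mu)f(j)f'(j)$, and omit the subscript when
$\mu=0$. The \emph{index} of the ballot is
\[
\Lambda=\tfrac12\bigl(\ip u\ell+\|u\|\,\|\ell\|\bigr).
\]
Suppose that $\Lambda>0$. Every function $s$ of the grade satisfies
\begin{equation}\label{e:index}
\ip su\ip s\ell\le\Lambda\|s\|^2,
\end{equation}
with equality when $s$ is proportional to $u/\|u\|+\ell/\|\ell\|$. Indeed,
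after normalizing $u$ and $\ell$ to have length one,
$4\ip su\ip s\ell\le\ip s{u+\ell}^2\le\|s\|^2(2+2\ip u\ell)$. Thus $\Lambda$
is the largest value of the ratio $a\gamma/v$ of Section~\ref{s:example} over
all ways of scoring the grades.

Put
\[
\Delta(\Lambda)=\sup_{t\ge0}\,[\,t\Phi(-t)-\Lambda\phi(t)\,].
\]
This is positive for $\Lambda<1$ and zero for $\Lambda\ge1$.

\subsection{A sharp threshold}

Although the index is attained by a sum of scores, it governs all rules.

\begin{theorem}[Threshold for a ballot]\label{t:index}
Fix a regular ballot with $\Lambda>0$.
\begin{enumerate}
\item[\textup{(a)}] If $\Lambda<1$, then $c\sqrt n\le D_n^*\le C\sqrt n$ for
all large $n$.
\item[\textup{(b)}] If $\Lambda=1$, then $D_n^*=o(\sqrt n)$.
\item[\textup{(c)}] If $\Lambda>1$, then $D_n^*\le e^{-cn}$ for all large $n$.
\item[\textup{(d)}] If $u$ and $\ell$ are proportional, then
$D_n^*/\sqrt n\to\Delta(\Lambda)/\|\ell\|$.
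\end{enumerate}
\end{theorem}

For a rule $V$, write $P(\mu)=\E_\mu V$. Conditioning on the grades and
differentiating their joint probabilities give, near $\mu=0$,
\begin{equation}\label{e:two}
\E_\mu[SV]=n\mu P(\mu)+\E_\mu\Bigl[V\sum_iu_\mu(J_i)\Bigr],\qquad
P'(\mu)=\E_\mu\Bigl[V\sum_i\ell_\mu(J_i)\Bigr].
\end{equation}

\begin{proof}[Proof of the upper bounds]
Let $s$ be the unit vector in the direction of $u/\|u\|+\ell/\|\ell\|$. The
score $Y=s(J)$ has $a=\ip s\ell>0$, $v=1$, and $a\gamma=\Lambda$. Let $I$ be
its score procedure. Choose $\delta>0$ such that, on $[-\delta,\delta]$, all
$p_j$ are positive and $C^1$, and $\mu\E_\mu Y\ge a\mu^2/2$. If $\Lambda>1$,
also take $\delta$ small enough for Lemma~\ref{l:near}.

For $-\delta\le\mu\le0$, Hoeffding's inequality gives
$P(\mu)\le e^{-cn\mu^2}$. By \eqref{e:two},
$|R_I(\mu)|\le n|\mu|P(\mu)+C\sqrt{nP(\mu)}$. This is $o(\sqrt n)$ along any
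sequence with $\sqrt n|\mu|\to\infty$. If instead $\sqrt n\mu\to-t/a$, the
central limit theorem for the bounded vectors $(u_\mu(J_i),s(J_i))$ gives
$R_I(\mu)/\sqrt n\to[\Lambda\phi(t)-t\Phi(-t)]/a$. By reflection,
\begin{equation}\label{e:upper}
\sup_{|\mu|\le\delta}\bigl(-R_I(\mu)\bigr)
\le\bigl(\Delta(\Lambda)/a+o(1)\bigr)\sqrt n .
\end{equation}

The score $s$ need not be monotone, so distant environments require a
safeguard. The function $\bar J(\mu)=\E_\mu J=\sum_{j\ge1}\PP_\mu(J\ge j)$ is
nondecreasing. Its derivative at zero is positive, since each summand is
nondecreasing and $\ell\ne0$. Choose $\eta>0$ with
$|\bar J(\pm\delta)-\bar J(0)|>\eta$, and put
$G=n^{-1}\sum_iJ_i-\bar J(0)$. Let $V$ reject if $G<-\eta$, accept if
$G>\eta$, and follow $I$ otherwise.

Lemma~\ref{l:far}, applied to the score $J-\bar J(0)+\eta$, gives
$R_V\ge-Ce^{-cn}$ for $\mu\le-\delta$. Reflection gives the same bound for
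$\mu\ge\delta$.

The rules $V$ and $I$ differ only on the events $\{G<-\eta,\ T\ge0\}$ and
$\{G>\eta,\ T\le0\}$. Choose $\delta'\in(0,\delta)$ with
$|\bar J(\pm\delta')-\bar J(0)|\le\eta/2$. By Hoeffding's inequality,
$G<-\eta$ has exponentially small probability for $\mu\ge-\delta'$, and so
does $T\ge0$ for $-\delta\le\mu\le-\delta'$. The second event is treated in
the same way. On $[-\delta,\delta]$, the conditional mean of $S$ given the
grades is at most $Cn$ in absolute value. Hence $|R_V-R_I|\le Ce^{-cn}$
there.

Now (c) follows from Lemma~\ref{l:near}, while (b) and the upper bound in (a)
follow from \eqref{e:upper}. So does the upper bound in (d), where
$a=\|\ell\|$.
\end{proof}

\begin{proof}[Proof of the lower bound in \textup{(a)}]
Suppose that rules $V$ have depth $o(\sqrt n)$ along a sequence of sizes $n$.
Put
\[
H(t)=-\log P(-t/\sqrt n).
\]
We show that $H$ must grow both at least quadratically and less than
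quadratically. Fix $t_1>1$. The error terms below are uniform on $[1,t_1]$.

\emph{Step 1: acceptance is not too rare.}
Put $t_0=3\|u\|$ and $\mu_0=t_0/\sqrt n$. By \eqref{e:two},
\[
n\mu_0-o(\sqrt n)\le n\mu_0P(\mu_0)+\sqrt n\,(\|u\|+o(1)).
\]
Thus $P(\mu_0)\ge\frac12$ for large $n$. For $\mu$ near zero, the
Cauchy--Schwarz inequality gives
\[
P(\mu_0)^2\le
P(\mu)\Bigl(1+\sum_j\frac{(p_j(\mu_0)-p_j(\mu))^2}{p_j(\mu)}\Bigr)^{n}
\le P(\mu)\,e^{C_0n(\mu_0-\mu)^2},
\]
where $C_0$ depends only on $\xi$ and the ballot. Therefore
$H(t)\le\log4+C_0(t+t_0)^2$. In particular, $H$ is bounded on $[1,t_1]$, and
$H(1)\le H_1$ for a constant $H_1$ that does not depend on $t_1$.

\emph{Step 2: the level-one inequality.}
Fix $t\in[1,t_1]$ and $\mu=-t/\sqrt n$. Let $w$ be the mean-zero function of
the grade for which
\[
\ip wf_\mu=\frac{\E_\mu[V\sum_if(J_i)]}{\sqrt n\,P(\mu)}
\]
for all $f$ with mean zero under $\PP_\mu$. If also $\|f\|_\mu=1$, then
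$|f|\le C$. For $z>0$, Jensen's inequality conditional on acceptance gives
\[
z\ip wf_\mu\le H(t)+n\log\E_\mu e^{zf(J)/\sqrt n}
\le H(t)+\tfrac12z^2e^{Cz/\sqrt n}.
\]
Taking $f=w/\|w\|_\mu$ and $z=\sqrt{2H(t)}$ yields
\begin{equation}\label{e:level}
\|w\|_\mu^2\le(2+o(1))H(t).
\end{equation}
This is trivial if $w=0$, which is the case when $H(t)=0$.

\emph{Step 3: a differential inequality.}
By Step~1, $P(\mu)$ is bounded away from zero. Since
$R_V(\mu)\ge-o(\sqrt n)$, the identities \eqref{e:two} become
\begin{equation}\label{e:wu}
\ip w{u_\mu}_\mu\ge t-o(1),\qquad H'(t)=\ip w{\ell_\mu}_\mu .
\end{equation}
Inequality \eqref{e:index} holds at $\mu$ with $\Lambda+o(1)$ in place of
$\Lambda$. Fix $\Lambda_1\in(\Lambda,1)$. If $H'(t)>0$, then
\eqref{e:index}, \eqref{e:level}, and \eqref{e:wu} give, for large $n$,
\[
tH'(t)\le2\Lambda_1H(t).
\]
This also holds if $H'(t)\le0$. Hence $H(t_1)\le H_1t_1^{2\Lambda_1}$.

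On the other hand, \eqref{e:level} and the first part of \eqref{e:wu} give
$(t_1-o(1))^2\le(2\|u\|^2+o(1))H(t_1)$. Letting $n\to\infty$, we obtain
$t_1^2\le2\|u\|^2H_1t_1^{2\Lambda_1}$. This is false for large $t_1$.
\end{proof}

The lower bound in (d) is proved in Appendix~\ref{a:constant}.

\subsection{The value of one more bit}

For standard Gaussian $\xi$, differentiation of the density gives
$p_j'(0)=\E_0[\xi\one_{J=j}]$. Thus $u=\ell$: the two kinds of information in
a grade coincide. Consequently,
\[
\Lambda=\|u\|^2=1-\E_0(\xi-u(J))^2<1
\]
for every regular ballot. This explains the Gaussian exception. It also shows
that the dependence on $b$ in Theorem~\ref{t:gauss} has the right form when
$d=1$.

\begin{corollary}\label{c:bits}
Let gains be Gaussian. There are absolute constants $c,C>0$ such that, for
every $b$ and all $n\ge n_0(b)$, the least depth of a $(b,1)$-procedure lies
between $\sigma\sqrt n\exp(-C4^b)$ and $C\sigma\sqrt n\exp(-c4^b)$.
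\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{t:gauss} with $h=1$. For the upper bound,
take $\sigma=1$. The optimal quantizer of a standard normal variable with $N$
interval cells has mean squared error at most $C/N^2$
\citep[Theorem~6.2]{GL}. Use it as a ballot, with $N=2^b$. Then
$1-\Lambda\le C4^{-b}$. Comparison with the split at zero gives
$\|\ell\|^2=\Lambda\ge2/\pi$. The classical bound
$t\Phi(-t)\le\phi(t)(t^2+2)/(t^2+3)$ on Mills' ratio shows that only values
with $t^2>(1-\Lambda)^{-1}-3$ contribute to $\Delta(\Lambda)$. Hence
$\Delta(\Lambda)\le\exp\bigl(\frac32-\frac1{2(1-\Lambda)}\bigr)$, and
Theorem~\ref{t:index}(d) applies.
\end{proof}

\section{Societies of individualists}\label{s:ind}

In this section, $\xi$ is atomless and the ballot is $J=\one_{X>0}$. Write
$p=p(\mu)=\PP_\mu(X>0)$ and $q=1-p$, with values $p_0$ and $q_0$ at $\mu=0$.
When $0<p<1$, let $\mu^+$ and $\mu^-$ be the conditional means of a positive
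and a negative gain. Given any profile with $k$ supporting votes, the
expected total gain is
\begin{equation}\label{e:cetg}
M(k)=k\mu^++(n-k)\mu^-=(\mu^+-\mu^-)\bigl(k-n\alpha(\mu)\bigr),
\qquad \alpha(\mu)=\frac{-\mu^-}{\mu^+-\mu^-}.
\end{equation}
Here $\alpha(\mu)$ is the optimal relative threshold of \citet{Mal}, and
$\alpha(0)=p_0$.

\begin{remark}\label{r:SP}
It is well known that strategy-proof mechanisms without transfers cannot use
intensities in a binary choice \citep[cf.][]{ST}. Two positive types of an
agent both want to maximize the probability of acceptance, so they must
obtain the same probability. The same holds for two negative types. Such a
mechanism therefore depends only on signs when no gain is zero, and the lower
bounds of this section apply to it.
\end{remark}

\subsection{The least depth in a large society}

\begin{corollary}\label{c:ind}
Suppose that $\xi$ has a density $f$ that is continuous and positive near
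zero. For individualists,
\[
\Lambda=\frac{f(0)\,\E|\xi|}{2p_0q_0},\qquad
\frac{D_n^*}{\sqrt n}\longrightarrow
\frac{\sqrt{p_0q_0}}{f(0)}\,\Delta(\Lambda).
\]
The limit is attained by the voting threshold $np_0$. If $\Lambda>1$, this
threshold has exponentially small depth.
\end{corollary}

\begin{proof}
The ballot is regular, with
\[
u(J)=\frac{\E|\xi|}{2p_0q_0}(J-p_0),\qquad
\ell(J)=\frac{f(0)}{p_0q_0}(J-p_0).
\]
Apply Theorem~\ref{t:index}. The rule constructed in its proof compares the
vote total with $np_0$.
\end{proof}

Numerically, the limit is about $0.022\sigma$ for Gaussian gains and about
$0.041$ in the example of Section~\ref{s:example}.

The identity $p-\alpha=\mu/(\mu^+-\mu^-)$ gives
$\alpha'(0)=f(0)(1-1/\Lambda)$. Thus $\Lambda>1$ exactly when the optimal
threshold has the abnormal slope $\alpha'(0)>0$ observed by \citet{Mal}.

\subsection{Majority has the shallowest pit}

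\begin{proposition}\label{p:minimax}
Let $\xi$ be atomless and symmetric. For every $n$, symmetrized majority has
the least depth among all rules for individualists.
\end{proposition}

\begin{proof}
By reflection, the performance of symmetrized majority is even, as shown by
\citet{CA}. Suppose that it is negative at some $\mu\ge0$. Then
$\frac12\le p<1$, and $M(k)>0$ for some $k\le n/2$, since the rejected
proposals are beneficial on average. Hence $M(k)>0$ for all $k>n/2$.

In environment $-\mu$, a profile with $k$ supporting votes has probability
$q^kp^{n-k}$ and conditional total gain $-M(n-k)$. For any rule $V$,
\[
R_V(\mu)+R_V(-\mu)=-n\mu+\sum_{y\in\{0,1\}^n}V(y)\,
\omega\Bigl(\sum_iy_i\Bigr),
\]
where $\omega(k)=p^kq^{n-k}M(k)-q^kp^{n-k}M(n-k)$. For $k>n/2$, we have
$p^kq^{n-k}\ge q^kp^{n-k}$ and $M(k)>\max\{M(n-k),0\}$. Thus $\omega(k)>0$.
Since $\omega(n-k)=-\omega(k)$, majority maximizes the sum. At one of the
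points $\pm\mu$, the rule $V$ therefore loses at least as much as majority.
\end{proof}

\subsection{When is there no pit at all?}

\begin{theorem}\label{t:nopit}
For individualists with atomless $\xi$, the following statements are
equivalent:
\begin{enumerate}
\item[\textup{(i)}] For every $n$, the rule requiring at least $np_0$
supporting votes has no pit.
\item[\textup{(ii)}] $\liminf_{n\to\infty}(D_n^*)^{1/n}=0$.
\item[\textup{(iii)}] $\mu\,(\alpha(\mu)-p_0)\ge0$ whenever $0<p(\mu)<1$.
\end{enumerate}
They imply $\E\xi^2=\infty$. In particular, if the variance is finite, then
$D_n^*\ge e^{-Cn}$ for all large $n$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (iii). By \eqref{e:cetg}, every accepted
total has $M(k)\ge0$ when $\mu\le0$, and every rejected total has $M(k)\le0$
when $\mu\ge0$. If $p(\mu)\in\{0,1\}$, the rule agrees with the baseline.
This proves (i).

Suppose that (iii) fails. By reflection, we may assume that
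$\alpha_1=\alpha(\mu_1)>p_0$ for some $\mu_1<0$. Since $p$ is continuous,
there is $\mu_2>0$ such that
\[
0<p_1:=p(\mu_1)\le p_2:=p(\mu_2)<\alpha_1<1 .
\]
Consider any rules $V$ of depth at most $1$, along a sequence of sizes $n$.
The law of large numbers in $L^1$ gives
\[
n\mu_2-1\le\E_{\mu_2}[SV]\le n\mu_2\E_{\mu_2}V+o(n),
\]
so $\E_{\mu_2}V\to1$. Hence there are totals $k_n$ with $k_n/n\to p_2$ at
which the average of $V$ over profiles is at least $\frac12$. Put
\[
\mathcal K(x)=x\log\frac x{p_1}+(1-x)\log\frac{1-x}{1-p_1}.
\]
In environment $\mu_1$, the total $k_n$ has probability
$e^{-n\mathcal K(p_2)+o(n)}$, and $M(k_n)\le-cn$. The totals with $M(k)>0$
have probability at most $e^{-n\mathcal K(\alpha_1)}$ by Chernoff's bound,
and $M(k)\le Cn$. The function $\mathcal K$ increases strictly on $[p_1,1]$.
It follows that $-R_V(\mu_1)\ge e^{-n\mathcal K(p_2)+o(n)}$, so (ii) fails.

For the last assertion, put $A(t)=\E\max\{\xi-t,0\}$ and
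\[
\Psi(t)=A(t)^{q_0}\,(A(t)+t)^{p_0}
\]
on the open interval where $0<\PP(\xi>t)<1$. At $\mu=-t$, we have $A'=-p$,
$\mu^+=A/p$, and $|\mu^-|=(A+t)/q$. Thus
$(\log\Psi)'=p_0/|\mu^-|-q_0/\mu^+$, which has the sign of $p_0-\alpha(-t)$.
Condition (iii) therefore says that $\Psi$ is nonincreasing for $t\le0$ and
nondecreasing for $t\ge0$.

Suppose that the variance is finite. By reflection, assume $p_0\le q_0$. If
the interval has a finite right endpoint, then $A$, and hence $\Psi$, tends to
zero there. Otherwise $A(t)=o(1/t)$ as $t\to\infty$, and again $\Psi(t)\to0$.
Since $\Psi(0)>0$, condition (iii) fails.
\end{proof}

For symmetric $\xi$, the criterion says that $A(t)(A(t)+t)$ is nondecreasing
for $t\ge0$. Student's $t_2$ distribution has
$A(t)=\frac12(\sqrt{2+t^2}-t)$, so the product is constant. This is a form of
the property of $t_2$ found by \citet{Koenker}. For the symmetrized Pareto
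density $\frac k2(1+|x|)^{-k-1}$, the derivative of the product has the sign of
\[
\frac{1+t-(1+t)^{1-k}}{k-1}-t,
\]
which is nonnegative when $1<k\le2$. Table~\ref{tab:laws} collects the
consequences. By Proposition~\ref{p:minimax}, its last column is also the
depth of symmetrized majority.

\begin{table}[htb]
\centering\small
\caption{The least depth for individualists when $n$ is large.}
\label{tab:laws}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Distribution of $\xi$ & $\Lambda$ & $D_n^*$\\
\midrule
Uniform & $1/2$ & of order $\sqrt n$\\
Gaussian & $2/\pi$ & of order $\sqrt n$\\
Logistic & $\log2$ & of order $\sqrt n$\\
Student's $t_3$ & $8/\pi^2$ & of order $\sqrt n$\\
Laplace & $1$ & positive and $o(\sqrt n)$\\
Symmetrized Pareto, $k>2$ & $k/(k-1)$ & between $e^{-Cn}$ and $e^{-cn}$\\
Symmetrized Pareto, $1<k\le2$ & $k/(k-1)$ & $0$\\
Student's $t_2$ & $1$ & $0$\\
\bottomrule
\end{tabular}
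\end{table}

Student's $t_3$ distribution and the symmetrized Pareto distribution with
$k=3$ have the same tail exponent, yet they lie on opposite sides of the
threshold. Heavy tails alone do not close the pit.

\section{Conclusion}\label{s:concl}

\paragraph{Why Gaussian gains are different}
A ballot informs society about an individual gain and about the environment.
With Gaussian gains, these are the same information. Only the utilitarian
procedure then avoids both pits, and every bounded procedure has a deep pit in
a large society. With any other distribution in our class, some score leaves
a positive margin that survives rounding. The distribution most often used in
the ViSE model is thus the only one for which bounded ballots and bounded
groups cannot remove the deep pit.

\paragraph{Changing the rule and changing the ballot}
For individualists with symmetric atomless gains, no fixed rule has a
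shallower pit than symmetrized majority. An improvement must use information
beyond the signs of the current gains. Finer ballots and vote splitting are
two sources of such information, and the index $\Lambda$ tells whether a given
regular ballot supplies enough.

\paragraph{Beyond the settings studied}
The constructions use the shape of the distribution, and we have not bounded
the number of grades they require. They also rely on prescribed strategies: an
agent who is free to exaggerate would generally wish to do so. Two
quantitative questions remain open. One is the exact order of $D_n^*$ at
$\Lambda=1$, for instance for Laplace gains. The other is the asymptotic
constant for $\Lambda<1$ when $u$ and $\ell$ are not proportional.

\appendix

\section{Positive performance near the neutral environment}\label{a:near}

\begin{proof}[Proof of Lemma~\ref{l:near}]
Reflection, with $Y$ replaced by $-Y$, preserves the assumptions. It therefore
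suffices to take any sequence with $m\to\infty$, $\mu\to0$, and $\mu\le0$, and
to show that $\E_\mu[\bar SI]>0$ eventually, where $\bar S=S/g$ is the sum of
the $m$ unit averages. All limits below are taken along this sequence.

\emph{Step 1: a change of measure.}
The function $\lambda\mapsto\E_\mu[Ye^{\lambda Y}]$ equals $a\mu+o(\mu)$ at
zero. Its derivative tends to $v$ as $(\lambda,\mu)\to0$. It therefore has a
root $\lambda=(a/v+o(1))|\mu|\ge0$. Let $Q$ be the law under which the units
are independent and each has density proportional to $e^{\lambda Y}$ with
respect to $\PP_\mu$. Then $\E_QY=0$, $\Var_QY\to v$, and
$\Cov_Q(\bar X,Y)\to\gamma$. Since $Y$ is bounded and $\bar X-\mu$ has a fixed
integrable distribution, expansion of the exponential gives
\[
x:=\E_Q\bar X=\mu+\lambda\gamma+o(\lambda)
=\bigl(\gamma-v/a+o(1)\bigr)\lambda .
\]
By assumption, $\gamma-v/a>0$.

For $t\in[0,\infty]$, put
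\[
h_t(z)=\tfrac12(1+\sgn z)\one_{z\le t},\qquad W(t)=\E_Q[\bar S\,h_t(T)].
\]
For $T\ge0$, we have
$e^{-\lambda T}=\int_0^\infty e^{-z}\one_{T\le z/\lambda}\,dz$, where
$z/0=\infty$. Consequently,
\begin{equation}\label{e:tilt}
\E_\mu[\bar SI]
=\bigl(\E_\mu e^{\lambda Y}\bigr)^m\int_0^\infty e^{-z}W(z/\lambda)\,dz .
\end{equation}

\emph{Step 2: a uniform expansion.}
We claim that, uniformly in $t\in[0,\infty]$,
\begin{equation}\label{e:W}
\frac{W(t)}{\sqrt m}=\sqrt m\,x\,\E_Qh_t(T)
+\frac\gamma{\sqrt v}\Bigl[\phi(0)-\phi\Bigl(\frac t{\sqrt{mv}}\Bigr)\Bigr]
+o(1).
\end{equation}
The first term is the contribution of the mean $mx$ of $\bar S$. For the
centered part, write $\bar X=X'+X''$, where $X'$ is $\bar X$ clipped to
$[-L,L]$.

Consider $X'$ first. From any sequence of values of $t$, select a subsequence
on which $t/\sqrt m$ converges in $[0,\infty]$ and the covariance matrix of
$(X',Y)$ under $Q$ converges. The bivariate central limit theorem applies to
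these bounded vectors, and bounded second moments give uniform integrability.
The centered sum of the $X'$ thus contributes the second term of \eqref{e:W},
with $\Cov_Q(X',Y)$ in place of $\gamma$, up to $o(1)$. As the sequence of
values of $t$ was arbitrary, the error is uniform.

For $X''$, put $k(y)=\E_Qh_t(y+Y_2+\cdots+Y_m)$. By the Berry--Esseen theorem,
the sum $Y_2+\cdots+Y_m$ falls in any interval of length $2B$ with probability
at most $C/\sqrt m$. Hence $|k(y)-k(0)|\le C/\sqrt m$ for $|y|\le B$,
uniformly in $t$. The centered sum of the $X''$ contributes
\[
\sqrt m\;\E_Q\bigl[(X''-\E_QX'')(k(Y)-k(0))\bigr],
\]
which is at most $C\E_Q|X''|$ in absolute value. Also,
$|\Cov_Q(X'',Y)|\le B\E_Q|X''|$. Finally, $\E_Q|X''|\to0$ as $L\to\infty$,
uniformly along the sequence. This proves \eqref{e:W}.

\emph{Step 3: the sign.}
Both main terms of \eqref{e:W} are eventually nonnegative. Thus
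$W(t)\ge-o(\sqrt m)$ uniformly in $t$. Now let $t\ge1/\lambda$. If
$\lambda\sqrt m\le1$, the second term is at least
$\gamma v^{-1/2}[\phi(0)-\phi(v^{-1/2})]>0$. If $\lambda\sqrt m>1$, the
Berry--Esseen theorem gives
\[
\E_Qh_t(T)\ge Q(0<T\le1/\lambda)\ge\frac c{\lambda\sqrt m}-\frac C{\sqrt m}.
\]
The first term is then at least $(\gamma-v/a+o(1))(c-C\lambda)$, and
$\lambda\to0$. In both cases, $W(t)\ge c'\sqrt m$ eventually, for a constant
$c'>0$. The integral in \eqref{e:tilt} is therefore at least
$(c'/e-o(1))\sqrt m$, which is eventually positive.
\end{proof}

\section{The exact asymptotic depth}\label{a:constant}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:index}\textup{(d)}]
Here $\Lambda=\|u\|\|\ell\|$, and we may assume $\Lambda<1$. Fix $t>0$, and
put $\mu=t/(\|\ell\|\sqrt n)$. Let $\mathcal L_\pm$ be the likelihood ratio of
the grades in environment $\pm\mu$ relative to environment $0$. Put
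$G_\pm=\pm n\mu+\sum_iu_{\pm\mu}(J_i)$, the conditional mean of $S$ in
environment $\pm\mu$. Every rule $V$ satisfies
\begin{equation}\label{e:pair}
2D(V)\ge\E_0\bigl[\mathcal L_+G_+(1-V)-\mathcal L_-G_-V\bigr]
\ge\E_0\min\{\mathcal L_+G_+,\,-\mathcal L_-G_-\}.
\end{equation}

Under $\PP_0$, the variables $N_n=\sum_i\ell(J_i)/(\|\ell\|\sqrt n)$ converge
in distribution to a standard normal variable $N$. The function
$p_j(\pm\mu)/p_j(0)-1=\pm\mu\ell(j)+o(\mu)$ has mean zero under $\PP_0$.
Expanding the logarithm gives
\[
\log\mathcal L_\pm=\pm tN_n-t^2/2+o_P(1).
\]
Since $\E_\mu u_\mu(J)=0$, we have $\E_0u_\mu(J)=-\Lambda\mu+o(\mu)$. With
$u_\mu\to u$, this yields
\[
\|\ell\|\,G_\pm/\sqrt n=\Lambda N_n\pm(1-\Lambda)t+o_P(1).
\]
The fourth moments of $\mathcal L_\pm$ and $G_\pm/\sqrt n$ under $\PP_0$ are
bounded, so we may pass to the limit in expectation. After multiplication by
$\|\ell\|/\sqrt n$, the right side of \eqref{e:pair} tends to
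\[
\E\min\{F(N),F(-N)\},\qquad
F(z)=e^{tz-t^2/2}\bigl(\Lambda z+(1-\Lambda)t\bigr).
\]
The difference $F(z)-F(-z)$ is a positive multiple of
$\Lambda z\cosh tz+(1-\Lambda)t\sinh tz$, which has the sign of $z$. The limit
therefore equals
\[
2\,\E[F(N)\one_{N<0}]=2\,\E[(\Lambda N+t)\one_{N<-t}]
=2\,[\,t\Phi(-t)-\Lambda\phi(t)\,].
\]
Taking the supremum over $t$ completes the proof.
\end{proof}

\end{document}
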